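\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\code}{code}

\title{Rank and Non-Separation Theorems\\ for Closed Orthogonally Convex Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how often the orthogonally convex hull and the closure must be alternated before a compact set becomes both closed and orthogonally convex. For path-connected sets in the plane, one round is known to suffice. In $\R^3$ every countable ordinal occurs, and in $\R^4$ every countable ordinal occurs already for polygonal arcs with a bounded number of edges. For polygonal arcs with rational vertices in $\R^n$, $n\ge4$, the possible values are exactly the ordinals up to and including the Church--Kleene ordinal. The same construction shows that membership in the closed hull of a polygonal arc is not a Borel condition on its vertices, and that this hull need not be an intersection of closed semialgebraic orthogonally convex sets.
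\end{abstract}

\section{Introduction}

Many variants of convexity are obtained by testing a set against only some of the lines. When the test lines are those parallel to the coordinate axes, the resulting sets are called orthogonally convex, or ortho-convex. They are studied in computational geometry~\cite{FinkWood} and, under the name of separately convex sets, in the calculus of variations, where they are the lamination convex sets of diagonal matrices~\cite{Kolar,MatousekPlechac}. The bi-convex sets of game theory are a close relative~\cite{AumannHart}.

The ortho-convex hull of a simple set is usually simple. In the plane there are efficient algorithms for finite sets and for rectilinear polygons~\cite{Nicholl,Ottmann}. In any dimension, the hull of a finite set is a union of faces of the grid through its points.

For infinite sets, the hull interacts poorly with the topology. Kol\'a\v{r}~\cite{Kolar} found a compact subset of $\R^3$ whose hull is not compact, and Harris~\cite{Harris} found five symmetric $2\times2$ matrices whose lamination convex hull is not compact. On the way to their Blaschke-type theorem, An and Le~\cite{AnLe} showed that a path-connected ortho-convex set in the plane has an ortho-convex closure. They also gave two examples: in the first, taking the closure destroys ortho-convexity, and in the second, taking the hull destroys closedness. Since each operation can undo the effect of the other, one is led to ask ``how many times must the two be alternated before both properties hold?'' We call this number, which is an ordinal, the \emph{rank} of the set. We have not found the question in the literature. The examples just cited concern a single application of one of the two operations.

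The question is connected with separation. A closed, path-connected, ortho-convex set in the plane is an intersection of staircase-halfplanes~\cite{AnLe}, so it can be described from the outside by sets having finitely many edges. Any description of this kind in $\R^n$ would limit how complicated a closed hull can be.

In this paper, we show that the ranks of path-connected compact sets in $\R^n$, $n\ge3$, are exactly the countable ordinals (Theorem~\ref{thm:R3}). We then prove that every finite system of inclusions of a certain form can be represented by a polygonal arc in $\R^4$ (Theorem~\ref{thm:represent}). This gives our main result (Theorem~\ref{thm:main}): for $n\ge4$, polygonal arcs with a bounded number of edges have all countable ranks, and the ranks of polygonal arcs with rational vertices are exactly the ordinals $\alpha\le\CK$, where $\CK$ is the first non-computable ordinal. The rational points of the closed hull of one such arc form a $\Pi^1_1$-complete set, and membership in the closed hull is not a Borel condition on the vertices (Lemma~\ref{lem:complex}). Consequently, no family of semialgebraic sets can play the role of staircase-halfplanes in $\R^4$ (Theorem~\ref{thm:nosep}).

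Two of the ideas we use come from the theory of computation. Storing counters as exponents of primes is due to Minsky~\cite{Minsky}. Using geometric limits to evaluate quantifiers goes back to Asarin and Maler~\cite{AsarinMaler} and Bournez~\cite{Bournez}, whose dynamical systems with piecewise constant derivatives reach levels of the arithmetical and hyperarithmetical hierarchies that depend on the dimension.

\section{Preliminary}

Two points of $\R^n$ are \emph{aligned} if they differ in at most one coordinate. A set is \emph{ortho-convex} if it contains the segment $[p,q]$ whenever it contains the aligned points $p$ and $q$. Equivalently, it meets each axis-aligned line in a connected set. We write $h(S)$ for the smallest ortho-convex set containing $S$, and $\cl S$ for the closure of $S$. Each point of $h(S)$ is obtained from finitely many points of $S$ by repeatedly joining aligned points. In particular, $h(S)$ is path-connected if $S$ is. A \emph{polygonal arc} is a simple polyline with finitely many edges. It is \emph{rational} if its vertices have rational coordinates.

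\begin{definition}
For a compact set $S\subset\R^n$, put $S_0=S$ and
\[
S_\alpha=\cl\bigcup_{\beta<\alpha}h(S_\beta)\qquad\text{for every ordinal }\alpha>0.
\]
Thus $S_{\alpha+1}=\cl h(S_\alpha)$. The \emph{rank} of $S$ is the least $\alpha$ for which $S_\alpha$ is ortho-convex. For this $\alpha$, the set $\overline h(S)=S_\alpha$ is the \emph{closed hull} of $S$.
\end{definition}

The sets $S_\alpha$ are compact and increasing, and they are constant from the rank on. Before that, each step meets a new member of a countable base of $\R^n$, so the rank exists and is countable. By induction, $\overline h(S)$ is the smallest closed ortho-convex set containing $S$. Nothing changes if $\R^n$ is regarded as a coordinate subspace of a larger space.

The next lemma is due to An and Le. We include a short proof.

\begin{lemma}[\cite{AnLe}]
If $K\subset\R^2$ is path-connected and ortho-convex, then $\cl K$ is ortho-convex.
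\end{lemma}

\begin{proof}
Otherwise we may assume that $\cl K$ contains $(a,0)$ and $(b,0)$, with $a<0<b$, but not the origin. The set $K$ meets the line $x=0$ in a nonempty interval, which we may assume lies in $y>\varepsilon$ for some $\varepsilon>0$. A path in $K$ from a point near $(a,0)$ to this interval passes through height $\varepsilon$ before it first meets $x=0$. The same holds for $(b,0)$. Hence $(0,\varepsilon)\in K$, a contradiction.
\end{proof}

So path-connected compact sets in the plane have rank $0$ or $1$. A segment has rank $0$, and the arc with vertices $(-1,1),(0,0),(1,1)$ has rank $1$.

We next fix some notions from computability theory; see~\cite{Sacks}. The Church--Kleene ordinal $\CK$ is the least ordinal that is not the type of a computable well-order. We abbreviate ``computably enumerable'' to c.e. A $\Pi^1_1$ set of integers is \emph{complete} if every $\Pi^1_1$ set is many-one reducible to it. The complement of such a set is not c.e.

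We identify finite sequences $\sigma$ of natural numbers with natural numbers by a computable bijection, and write $\sigma m$ for $\sigma$ followed by $m$. A \emph{tree} is a set of finite sequences closed under taking initial segments. It is \emph{well-founded} if it has no infinite branch. We use the following known results.

\begin{itemize}
\item[(F1)] (Spector~\cite{Spector}; see also~\cite{Sacks}.) Let $\Phi$ be a monotone map on the subsets of $\N$ such that the relation $m\in\Phi(A)$ is arithmetical. Put $A_\alpha=\bigcup_{\beta<\alpha}\Phi(A_\beta)$. Then $A_{\CK}$ is a fixed point of $\Phi$ and is a $\Pi^1_1$ set.
\item[(F2)] (Harrison~\cite{Harrison}.) There is a computable linear order on $\N$, not a well-order, whose largest well-ordered initial segment has type $\CK$.
\item[(F3)] (Kleene; see~\cite{Sacks}.) There is a uniformly computable sequence of trees $T_i$ such that $\{i: T_i\text{ is well-founded}\}$ is $\Pi^1_1$-complete.
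\item[(F4)] (See~\cite[Sect.~27.A]{Kechris}.) In the space of all trees, with the topology inherited from $2^{\N}$, the well-founded trees do not form a Borel set.
\item[(F5)] (Minsky~\cite{Minsky}.) Every partial computable function is computed by a counter machine. Such a machine has finitely many states, counters and transitions. A transition increments a counter, decrements a positive counter, or checks that a counter is zero.
\item[(F6)] (Tarski~\cite{Tarski}.) The first-order theory of the ordered field $\R$ is decidable.
\end{itemize}

\section{Ranks of Path-Connected Compact Sets in $\R^3$}

Fix a countable ordinal $\alpha\ge1$. Choose a strictly increasing continuous sequence $(a_\beta)_{\beta\le\alpha}$ of real numbers with $a_0=0$ and $a_\alpha=1$. Define $g:[0,1]\to[0,1]$ by $g(1)=1$ and
\[
g(t)=\max\{a_\beta,\,2t-a_{\beta+1}\}\qquad\text{for }a_\beta\le t\le a_{\beta+1}.
\]
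This function is continuous and nondecreasing, fixes each $a_\beta$, and satisfies $g(t)\le t$. If $a_\beta\le t<a_{\beta+1}$, then the iterates of $t$ under $g$ reach $a_\beta$ after finitely many steps.

Let $S$ be the union of the three curves
\begin{equation}\label{eq:curves}
(2,t,t),\qquad (t,2,g(t)),\qquad (t,t,2)\qquad(0\le t\le1)
\end{equation}
and the three segments joining the origin to their initial points. Then $S$ is compact and path-connected. For $t\in[0,1]$, put
\begin{align*}
X_t&=[t,2]\times\{t\}\times\{t\}, & Y_t&=\{t\}\times[g(t),2]\times\{g(t)\},\\
Z_t&=\{t\}\times\{t\}\times[g(t),2], & D_t&=\{(t,y,z):g(t)\le z\le y\le t\}.
\end{align*}
The set $F_t=X_t\cup Y_t\cup Z_t\cup D_t$ depends continuously on $t$ in the Hausdorff distance. Hence $F=\bigcup_tF_t$ is compact, and $F_0\subset S\subset F$.

\begin{lemma}\label{lem:F}
The set $F$ is ortho-convex.
\end{lemma}

\begin{proof}
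We list the nonempty sections of $F$ by axis-aligned lines.

Fix $(x,y)$. If $x=y$, the section is $[g(x),2]$. If $x\le1$ and $g(x)\le y<x$, it is $[g(x),y]$. Otherwise it is a single point.

Fix $(x,z)$. If $x\le1$ and $z=g(x)$, the section is $[z,2]$. If $x\le1$ and $g(x)<z\le x$, it is $[z,x]$. Otherwise it is a single point.

Fix $(y,z)$. If $y=z$, the section is $[y,2]$, and if $y<z$, it is a single point. If $y>z$, it is the union of $\{x:g(x)=z\}$ and $\{x:x\ge y,\ g(x)\le z\}$. Both sets are final segments of the interval $\{x\in[0,1]:g(x)\le z\}$, so their union is an interval.
\end{proof}

Let $\med p$ denote the median of the three coordinates of $p$.

\begin{lemma}\label{lem:median}
For $0<\beta\le\alpha$, the set $S\cup\{\med<a_\beta\}$ is ortho-convex.
\end{lemma}

\begin{proof}
The median is nondecreasing in each coordinate, so $\{\med<a_\beta\}$ is ortho-convex. The remaining points are those of~\eqref{eq:curves} with $t\ge a_\beta$. All their coordinates are at least $a_\beta$, so they are not aligned with any point of $\{\med<a_\beta\}$. Points on different curves are not aligned. Two distinct points of one curve are aligned only when they lie on the second curve and have the same value of $g$. In that case the segment between them lies on the curve.
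\end{proof}

\begin{theorem}\label{thm:R3}
For $n\ge3$, the ranks of path-connected compact subsets of $\R^n$ are exactly the countable ordinals.
\end{theorem}

\begin{proof}
It is enough to show that the set $S$ above has rank $\alpha$. We prove by induction that, for $\beta\le\alpha$,
\begin{equation}\label{eq:sandwich}
\bigcup_{t\le a_\beta}F_t\ \subset\ S_\beta\ \subset\ S\cup\{\med\le a_\beta\}.
\end{equation}
The case $\beta=0$ is clear. For $\beta>0$, Lemma~\ref{lem:median} shows that the hulls of all earlier stages lie in $S\cup\{\med<a_\beta\}$. This gives the second inclusion.

For the first, let $K\supset S$ be ortho-convex. Each of $Y_t,Z_t,X_t$ has one endpoint in $S$. Their other endpoints lie in $X_{g(t)},Y_t,Z_t$, respectively. So $X_{g(t)}\subset K$ implies $Y_t\cup Z_t\cup X_t\subset K$. Moreover, a point $(t,y,z)\in D_t$ lies between the aligned points $(t,y,g(t))\in Y_t$ and $(t,y,y)\in X_y$. Therefore, if the first inclusion holds for some $\beta<\alpha$, then $F_t\subset h(S_\beta)$ for all $t<a_{\beta+1}$. Taking closures and using the continuity of $F_t$ gives the first inclusion at successor and limit ordinals.

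By~\eqref{eq:sandwich} and Lemma~\ref{lem:F}, $S_\alpha=F$, and this set is ortho-convex. It contains $(1,1,1)$, which lies in no $S_\beta$ with $\beta<\alpha$. Hence $\rank S=\alpha$.
\end{proof}

When $\alpha$ is infinite, this construction stores $\alpha$ in the infinitely many corners of one curve. In the next two sections we show that, with one more dimension, finitely many corners are enough.

\section{Representing Systems of Inclusions by Polygonal Arcs in $\R^4$}

\begin{definition}
A \emph{system} consists of finitely many \emph{rules} $A\cap B\subset R$ in \emph{variables} that range over the subsets of $[0,1]$. Here $R$ is a variable, and $A$ and $B$ are \emph{terms}. A term is either a closed interval $J\subset[0,1]$, possibly a single point, or an expression $\lambda P$, where $P$ is a variable and $\lambda>0$ is rational. The value of $\lambda P$ is $\{\lambda s:s\in P\}\cap[0,1]$. A \emph{solution} is a tuple $\bP$ of values of the variables that satisfies every rule.
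\end{definition}

We write $A\subset R$ for $A\cap[0,1]\subset R$. Inclusions, unions and closures of tuples are taken componentwise. Intersections of solutions and unions of nonempty chains of solutions are solutions. In particular, every tuple is contained in a least solution.

Given a system, we build a directed graph $\Gamma$. Each node has an ordered list of \emph{ports}. A port is either an end of exactly one edge or a \emph{post}, and each post is labelled by an interval. There are three kinds of nodes.
\begin{itemize}
\item Each rule $A\cap B\subset R$ has a \emph{gate}, with ports (left, middle, right) corresponding to $A,R,B$. A port that corresponds to an interval $J$ is a post labelled $J$.
\item Each occurrence of a variable in a rule has a \emph{tap}, with ports (in, side, out, post).
\item All other nodes are \emph{links}, with ports (in, out, post).
\end{itemize}
The posts of taps and links are labelled $[0,1]$. Gates and taps are connected by \emph{wires}. A wire is a directed path through at least ten links, entering each at its in port and leaving at its out port. There are three kinds of wires.
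\begin{itemize}
\item The taps of a variable $P$ are ordered cyclically, and a wire runs from the out port of each to the in port of the next. These wires form the \emph{cycle of $P$}.
\item For each occurrence of a term $\lambda P$, an \emph{input wire} runs from the side port of its tap to the corresponding port of its gate.
\item For each rule, an \emph{output wire} runs from the middle port of the gate to the side port of the tap of its right-hand side.
\end{itemize}
On the input wire of $\lambda P$, the edge leaving the fifth link has \emph{factor} $\lambda$. All other edges have factor $1$.

\begin{lemma}\label{lem:colour}
The lengths of the wires can be chosen, and each node $v$ given a colour $c(v)\in\{1,2,3,4\}$, so that every path with three nodes has three colours and every path with five nodes has all four colours.
\end{lemma}

\begin{proof}
Give colour $1$ to all gates and taps. At most three wire ends meet at such a node. Reading outward from the node, let their colours begin with different words among $1234$, $1342$, $1423$. Then both conditions hold for paths that have a gate or tap as an inner node.

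It remains to colour a wire whose first four and last four colours, including those of its end nodes, are prescribed permutations. To a word ending in a permutation $abcd$ we may append $a$, or append $ba$, without violating either condition. The word then ends in $bcda$ or $cdba$. The first move is a cyclic shift, and the second is its square followed by an adjacent transposition. These generate the symmetric group, so every ending can be reached. Further cyclic shifts make the wire as long as needed.
\end{proof}

An \emph{$l$-sheet} is a connected component of the graph obtained by deleting the nodes of colour $l$. Each node $v$ lies in three sheets, one for each $l\ne c(v)$. Lemma~\ref{lem:colour}, together with the fact that every cycle has more than ten nodes, gives two properties.
\begin{itemize}
\item[(S1)] Every sheet is a path with at most four nodes. Indeed, a node and its neighbours have distinct colours, so degrees within a sheet are at most two, and a sheet contains no path with five nodes.
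\item[(S2)] Two distinct nodes with two common sheets are adjacent. Indeed, the paths joining them in these sheets coincide, so this path has only two colours.
\end{itemize}
Conversely, adjacent nodes have exactly two common sheets.

Give the sheets distinct \emph{levels} $a_C\in10\Z$. If a port of $v$ is joined to $v'$, its level is defined to be that of the $c(v)$-sheet containing $v'$. Give the posts distinct levels in $10\Z+5$. We choose all these numbers so that the levels are strictly monotone along the port list of every node. To see that this is possible, note that the sheets belonging to the ports of gates and taps are all different, by (S1), so they can be ordered as required. The two sheets belonging to the ports of a link are different because $\Gamma$ has no short cycles, and either order will do. Posts occur only at the ends of lists, and their levels are chosen last.

For each sheet $C$ and each $v\in C$, choose a rational \emph{weight} $0<w(v,C)\le1$ such that
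\begin{equation}\label{eq:weights}
w(v,C)=\lambda\,w(v',C)\quad\text{whenever }v\to v'\text{ is an edge of }C\text{ with factor }\lambda.
\end{equation}
This is possible by (S1). By rescaling the weights of each sheet separately, we also arrange that no ratio of two of the three weights at a node equals $1$ or $4/3$.

For $s\in[0,1]$, the \emph{rail} of $v$ with \emph{parameter} $s$ is the line
\[
\ell_v(s)=\{x\in\R^4: x_l=a_{C_l}+w(v,C_l)\,s\ \text{ for all }l\ne c(v)\},
\]
where $C_l$ is the $l$-sheet of $v$. It is parallel to the axis $c(v)$. Let $X$ be the union of all rails.

If $v\to v'$ has factor $\lambda$ and $s,\lambda s\in[0,1]$, then by~\eqref{eq:weights} the rails $\ell_v(s)$ and $\ell_{v'}(\lambda s)$ meet in one point. We call it a \emph{joint} of the edge, with parameter $s$, and regard it as the point of the corresponding port on both rails. The point of a post on $\ell_v(s)$ is the one whose coordinate $c(v)$ equals the level of the post. It is \emph{active} if $s$ belongs to the label of the post. Thus the point of each port is an affine function of $s$, defined on a closed interval. By the choice of levels, these points lie on each rail in the order of the port list.

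\begin{lemma}\label{lem:rails}
Any two aligned points of $X$ lie on a common rail. Rails with different pairs $(v,s)$ meet only in the joints just defined, and each joint lies on exactly two rails.
\end{lemma}

\begin{proof}
Let $p\in\ell_v(s)$ and $q\in\ell_{v'}(s')$ agree outside coordinate $k$. Since the dimension is four, there is an index $l\notin\{c(v),c(v'),k\}$. From $p_l=q_l$ we see that $v$ and $v'$ lie in the same $l$-sheet $C$ and that $w(v,C)s=w(v',C)s'$.

Let $v=v_0,\dots,v_d=v'$ be the path joining them in $C$, so $d\le3$. Define $s_i$ by $w(v_i,C)s_i=w(v,C)s$. At most one edge of this path has a factor other than $1$, so $s_i\in\{s,s'\}\subset[0,1]$. Consecutive rails $\ell_{v_i}(s_i)$ meet in joints $o_1,\dots,o_d$, and $o_i\ne o_{i+1}$.

If $d=0$, then $(v,s)=(v',s')$. If $d=1$, the two rails are perpendicular and meet at $o_1$, so alignment forces $p=o_1$ or $q=o_1$. If $d=2$, the three rails have different directions, so alignment forces $p=o_1$ and $q=o_2$. These are distinct points of the middle rail. If $d=3$, the directions are $i,j,m,i$ with $i,j,m$ distinct. Then $p$ and $q$ differ in both coordinates $j$ and $m$, which is impossible. This proves the first assertion. Taking $p=q$, and recalling that different ports on a rail have different points, gives the others.
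\end{proof}

\begin{lemma}\label{lem:arc}
There is a polygonal arc $\gamma\subset\R^4$ such that $\gamma\cap X$ is the set of active points, and no point of $\gamma\setminus X$ is aligned with another point of $\gamma\cup X$. Each endpoint of an interval in a rule determines one vertex of $\gamma$ through a rational affine map. All other vertices are rational and do not depend on these intervals.
\end{lemma}

\begin{proof}
Consider a post of a node $v$, with label $[s_-,s_+]$. We work in the hyperplane where coordinate $c(v)$ equals the level of the post, and measure the other three coordinates from the levels of the sheets of $v$. The active points are then $sw$, $s_-\le s\le s_+$, where $w=(w_1,w_2,w_3)$ lists the weights at $v$. Put $b=(2,2,2)$, except that $b=(2,2,3/2)$ for the second post of a gate with two posts. The \emph{piece} of the post is the polyline with vertices
\[
-b,\quad s_-w,\quad s_+w,\quad b.
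\]
Different pieces are disjoint. Put $E=10\Z+[-2,2]$. On a piece, coordinate $c(v)$ lies outside $E$, and the other three lie in $E$.

\medskip
\noindent\textbf{Claim.} A non-active point $p$ of a piece is aligned with no point of $X$ and with no other point of any piece.

\smallskip
In the coordinates above, $p=tw+\mu b$ for some $t$ and some $\mu\ne0$. By the choice of weights, the three ratios $p_i/w_i=t+\mu b_i/w_i$ are distinct. Suppose that $p$ is aligned with a point of $\ell_{v'}(s')$. Then it shares two of the three constant coordinates of that rail, so $v$ and $v'$ have two common sheets. By (S2) they are equal or adjacent. Now~\eqref{eq:weights} makes two of the ratios equal, a contradiction.

Three coordinates increase strictly along a piece, so $p$ is aligned with no other point of its own piece. Let $q$ lie on another piece, belonging to a node $v'$. The points $p$ and $q$ differ in coordinate $c(v)$ and in coordinate $c(v')$. If they are aligned, then $c(v)=c(v')$ and the two nodes have three common sheets, so $v=v'$. But $w$, $(2,2,2)$ and $(2,2,3/2)$ are linearly independent because $w_1\ne w_2$. Hence $p$ and $q$ cannot agree in the other three coordinates. This proves the claim.

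\medskip
Let $\Omega$ be the set of points with at most one coordinate in $E$. It is open. It is connected, because it consists of the boxes forming $(\R\setminus E)^4$ and the corridors between neighbouring boxes. No point of $\Omega$ is aligned with a point of $X$ or of a piece. From each endpoint $\pm b$ of a piece, an open cone of directions leads into $\Omega$, namely the directions that move the first two of the three coordinates out of $E$.

Order the pieces, and join the last point of each to the first point of the next by a polyline that has at least two inner vertices, leaves its ends through these cones, and lies in $\Omega$ except for its ends. These conditions survive small changes of the inner vertices. Consider the four coordinate projections $\R^4\to\R^3$. Two edges of the connecting polylines involve at most two endpoints of pieces, and these have different projections by the claim. We can therefore choose the inner vertices rational and generic, so that the three or four vertices of any two such edges have affinely independent images under every projection. Each projection is then injective on the union of the connecting polylines. These polylines and the pieces form the required arc.
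\end{proof}

For each variable $P$, fix an edge between two links on the cycle of $P$, and let $j_P(s)$ be its joint with parameter $s$. The map $j_P:[0,1]\to\R^4$ is injective, affine and rational, and it does not depend on the intervals in the rules. The \emph{trace} of a set $K\subset\R^4$ is the tuple of the sets $j_P^{-1}(K)$.

\begin{theorem}\label{thm:represent}
Let $\gamma$ be the arc of Lemma~\ref{lem:arc}. To every solution $\bP$ one can assign a path-connected ortho-convex set $H(\bP)\supset\gamma$ with the following properties.
\begin{itemize}
\item[(a)] The map $H$ is monotone and commutes with unions of nonempty chains.
\item[(b)] The trace of $H(\bP)$ is $\bP$, and the trace of $\cl H(\bP)$ is $\cl\bP$.
\item[(c)] If $\bP,\bP'$ are solutions with $\cl\bP\subset\bP'$, then $\cl H(\bP)\subset H(\bP')$.
\item[(d)] If $K\supset\gamma$ is ortho-convex, then its trace $\bP$ is a solution and $H(\bP)\subset K$.
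\end{itemize}
\end{theorem}

\begin{proof}
Given a tuple $\bP$, we let each edge carry a set of parameters. The edges on the cycle of $P$ carry $P$. On the input wire of $\lambda P$, the edges up to and including the one leaving the fifth link carry $P$, and the later edges carry $\lambda P$. On the output wire of $A\cap B\subset R$, the last edge carries $R$ and the others carry $A\cap B$. A point is \emph{marked} if it is active, or if it is a joint whose parameter belongs to the set carried by its edge.

For a solution $\bP$, let $H(\bP)$ consist of $\gamma$ and, on each rail, the convex hull of the marked points of that rail. Property (a) is immediate. Every joint lies on the rail of a link, whose post point is active. Hence $H(\bP)$ is path-connected.

\medskip
\noindent\textbf{Claim.} A joint that lies between two marked points of a rail is marked.

\smallskip
On the rail of a link, only the out port lies between two others, and it is marked whenever the in port is. For the last link of an output wire, this is the rule $A\cap B\subset R$. On the rail of a tap, the three joints are all marked or all unmarked. On the rail of a gate, the middle point is marked exactly when both outer points are. This proves the claim.

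\medskip
By the claim and Lemma~\ref{lem:rails}, $H(\bP)$ meets each rail exactly in the convex hull of its marked points, and it contains no unmarked joint. So its trace is $\bP$, and Lemmas~\ref{lem:rails} and~\ref{lem:arc} show that it is ortho-convex.

Next, $H(\bP)$ is the union of $\gamma$ and finitely many sets
\begin{equation}\label{eq:ribbon}
\bigcup_{s\in M}[p(s),q(s)].
\end{equation}
Here $p(s),q(s)$ are the points of two different ports on $\ell_v(s)$, and $M$ is the set of $s$ for which both exist and are marked. The closure of~\eqref{eq:ribbon} is obtained by replacing $M$ with $\cl M$. Each $M$ is a finite intersection of closed intervals and values of terms. Thus, if $\cl\bP\subset\bP'$, then $\cl M$ lies in the corresponding set for $\bP'$. This proves (c).

If $j_P(s)$ lies in the closure of~\eqref{eq:ribbon}, then by Lemma~\ref{lem:rails} the node $v$ is one of the two links used to define $j_P$, and $s\in\cl M$. For these links $M\subset P$. So $j_P^{-1}(\cl H(\bP))\subset\cl P$. The reverse inclusion follows from the continuity of $j_P$, and (b) is proved.

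Finally, let $K\supset\gamma$ be ortho-convex, with trace $\bP$. On a rail of a link or tap, the post point belongs to $K$. So if the point of one port belongs to $K$, then so do the points of all later ports. Membership in $K$ is thus passed forward along wires and through taps. Going round the cycle of $P$, we find that a joint on this cycle, or at the side port of one of its taps, belongs to $K$ exactly when its parameter belongs to $P$. Hence all marked joints of input wires belong to $K$.

Let $A\cap B\subset R$ be a rule and let $s\in A\cap B$. Both outer points on the rail of its gate with parameter $s$ belong to $K$. Therefore so do the middle point and all joints with parameter $s$ on the output wire. The last of these is at a side port, so $s\in R$. Thus $\bP$ is a solution and $K$ contains all marked points, which proves (d).
\end{proof}

Let $\bP_0$ be the least solution of the system. For $\alpha>0$, put $\bQ_\alpha=\bigcup_{\beta<\alpha}\bP_\beta$, and let $\bP_\alpha$ be the least solution containing $\cl\bQ_\alpha$.

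\begin{corollary}\label{cor:stages}
Let $S=\gamma$. Then $h(S_\alpha)=H(\bP_\alpha)$ for all $\alpha$, and $S_\alpha=\cl H(\bQ_\alpha)$ for all $\alpha>0$.
\end{corollary}

\begin{proof}
We use induction and Theorem~\ref{thm:represent}. The second equality follows from (a) and the first equality at earlier stages. By (c), or trivially when $\alpha=0$, we have $S_\alpha\subset H(\bP_\alpha)$, so $h(S_\alpha)\subset H(\bP_\alpha)$. By (b) and (d), the trace of $h(S_\alpha)$ is a solution that contains $\cl\bQ_\alpha$ when $\alpha>0$. Hence it contains $\bP_\alpha$, and (a) and (d) give $H(\bP_\alpha)\subset h(S_\alpha)$.
\end{proof}

\section{Ranks of Polygonal Arcs in $\R^n$}

From now on, every system includes the rule $\{0\}\subset P$ for each of its variables. For $P\subset[0,1]$, write
\[
P^\#=\{a\in\N:3^{-a}\in P\}.
\]
Put $G=\{0,1,\frac12,\frac13,\dots\}$. Every subset of $G$ that contains $0$ is closed, so a computation carried out inside $G$ is not affected by taking closures.

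\begin{lemma}\label{lem:machine}
Let $\mathcal R\subset\N^3$ be c.e., and let $P,P',Q$ be variables, not necessarily distinct. There is a system with rational intervals, in these and some auxiliary variables, with the following property. Values of $P,P',Q$ containing $0$ extend to a solution if and only if
\begin{equation}\label{eq:comprule}
a\in P^\#,\quad b\in P'^{\,\#},\quad(a,b,c)\in\mathcal R\quad\Longrightarrow\quad c\in Q^\#.
\end{equation}
In the least extension, the auxiliary values are subsets of $G$ and depend monotonically on $P$ and $P'$.
\end{lemma}

\begin{proof}
First consider a c.e.\ relation $\mathcal R\subset\N^2$ and the condition that $a\in P^\#$ and $(a,c)\in\mathcal R$ imply $c\in Q^\#$. By (F5), there is a nondeterministic counter machine which, started in state $q_0$ with counters $(a,0,\dots,0)$, can reach state $q_1$ with exactly the counters $(c,0,\dots,0)$ for which $(a,c)\in\mathcal R$. It guesses $c$, verifies membership, and clears its other counters.

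Encode the counters $(n_1,\dots,n_k)$ by $\prod_ip_i^{-n_i}$, where $p_1=3,p_2,\dots,p_k$ are distinct primes. For each $\Lambda\subset[k]=\{1,\dots,k\}$, introduce a variable $G_\Lambda$ with the rules $\{1\}\subset G_\Lambda$ and $p_i^{-1}G_\Lambda\subset G_\Lambda$ for $i\in\Lambda$. For each state $q$, introduce a variable $Y_q$. A transition from $q$ to $q'$ that increments, decrements, or tests counter $i$ gives, respectively, the rule
\[
p_i^{-1}Y_q\subset Y_{q'},\qquad p_iY_q\cap G_{[k]}\subset Y_{q'},\qquad Y_q\cap G_{[k]\setminus\{i\}}\subset Y_{q'}.
\]
Finally, add the rules $P\cap G_{\{1\}}\subset Y_{q_0}$ and $Y_{q_1}\subset Q$.

Given $P$, consider the least auxiliary values satisfying all rules except the last. Apart from $0$, the set $G_\Lambda$ consists of the codes of counters supported in $\Lambda$. The set $Y_q$ consists of $0$ and the codes reachable in state $q$ from an input in $P^\#$. These values lie in $G$ and are monotone in $P$. They satisfy the last rule exactly when the required condition holds.

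For a ternary relation, use this construction three times, with a computable pairing $\langle a,b\rangle$ and new auxiliary variables $Z,Z',Z''$. Send each $a\in P^\#$ to all the numbers $\langle a,b\rangle$ in $Z^\#$, and each $b\in P'^{\,\#}$ to all the numbers $\langle a,b\rangle$ in $Z'^{\,\#}$. Impose $Z\cap Z'\subset Z''$. Then send $\langle a,b\rangle\in Z''^{\,\#}$ to $c\in Q^\#$ whenever $(a,b,c)\in\mathcal R$.
\end{proof}

We may therefore use conditions of the form~\eqref{eq:comprule} as rules, each with its own auxiliary variables. These variables can be ignored when computing $\bP_\alpha$. Indeed, suppose that each $\bP_\beta$ with $\beta<\alpha$ is the least extension of its main part. Then the auxiliary components of $\bQ_\alpha$ lie in $G$, so they are closed. By monotonicity, they lie in the least extension of any larger main part that obeys the rules. Hence $\bP_\alpha$ is the least extension of the least main part that obeys the rules and contains the closure of the main part of $\bQ_\alpha$.

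We now make the closure evaluate a universal quantifier. The \emph{phase} of a number $0<s\le1$ is the unique number $2^ms$, $m\in\N$, in $]\frac12,1]$. Let $\varphi(a)$ be the phase of $3^{-a}$. Since $\log_23$ is irrational, $\varphi$ is injective and its values are dense in $[\frac12,1]$. They are rational and computable.

Put $I_k=\,]1-2^{-k-1},1-2^{-k-2}[$ for $k\in\N$. These intervals are disjoint and accumulate only at $1$. By searching, we obtain a computable injection $t:\N\times(\N\cup\{\infty\})\to\N$ such that, for every sequence $\sigma$,
\begin{equation}\label{eq:phases}
\varphi(t(\sigma,m))\in I_\sigma\quad(m\le\infty),\qquad
\lim_{m\to\infty}\varphi(t(\sigma,m))=\varphi(t(\sigma,\infty)).
\end{equation}

Let $W$ be a c.e.\ set of triples $(\sigma,r,r')$ with $r,r'$ rational, and let $\frac12<\theta<1$. We say that $(W,\theta)$ \emph{presents} a tree $T$ if
\[
\sigma\notin T\iff r<\theta<r'\ \text{ for some }(\sigma,r,r')\in W.
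\]
Consider the system with main variables $U,V,L,O$ and the following rules.
\begin{itemize}
\item[(R1)] $[\frac12,\theta]\subset U$, \ $\frac12U\subset U$, \ $[\theta,1]\subset V$, \ $\frac12V\subset V$.
\item[(R2)] $\{1\}\subset L$, \ $\frac12L\subset L$, \ $2L\subset L$.
\item[(R3)] If $a\in U^\#$, $b\in V^\#$, and some $(\sigma,r,r')\in W$ has $r<\varphi(a)$ and $\varphi(b)<r'$, then $\sigma\in O^\#$.
\item[(R4)] $t(\sigma,0)\in L^\#$ for all $\sigma$. If $t(\sigma,m)\in L^\#$ and $\sigma m\in O^\#$, then $t(\sigma,m+1)\in L^\#$.
\item[(R5)] If $t(\sigma,\infty)\in L^\#$, then $\sigma\in O^\#$.
\end{itemize}
Rules (R3)--(R5) are four conditions of the form~\eqref{eq:comprule}; for the first part of (R4), note that $0\in L^\#$ by (R2). Let $\gamma_{W,\theta}$ be the arc of this system. For fixed $W$, only two of its vertices depend on $\theta$, and they do so affinely. The arc is rational when $\theta$ is rational.

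Given a tree $T$, put $|\sigma|=0$ if $\sigma\notin T$, and $|\sigma|=\infty$ if $\sigma$ lies on an infinite branch of $T$, where $\infty$ exceeds every ordinal. For the other sequences, define recursively $|\sigma|=\sup_m(|\sigma m|+1)$. For every ordinal $\alpha>0$ we then have
\begin{equation}\label{eq:norm}
|\sigma|\le\alpha\iff|\sigma m|<\alpha\ \text{ for all }m\in\N.
\end{equation}
Put $o(T)=\sup\{|\sigma|+1:|\sigma|\ne\infty\}$.

\begin{lemma}\label{lem:tree}
Suppose that $(W,\theta)$ presents $T$, and let $S=\gamma_{W,\theta}$.
\begin{itemize}
\item[(a)] The point $j_O(3^{-\sigma})$ belongs to $h(S_\alpha)$ if and only if $|\sigma|\le\alpha$.
\item[(b)] If $o(T)\ge2$, then $\rank S=o(T)$.
\end{itemize}
\end{lemma}

\begin{proof}
The least values of $U$ and $V$ are
\[
U=\{0\}\cup\bigcup_{m\ge0}2^{-m}[\tfrac12,\theta],\qquad
V=\{0\}\cup\bigcup_{m\ge0}2^{-m}[\theta,1].
\]
They are closed, so they are the values in every $\bP_\alpha$. We have $U^\#=\{a:\varphi(a)\le\theta\}$ and $V^\#=\{b:\varphi(b)\ge\theta\}$. By the density of the values of $\varphi$, rule (R3) says exactly that $O^\#$ contains every $\sigma\notin T$.

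\medskip
\noindent\textbf{Claim.} In $\bP_\alpha$, we have $O=\{0\}\cup\{3^{-\sigma}:|\sigma|\le\alpha\}$, and $L$ consists of $0$ and the numbers with one of the following phases:
\begin{itemize}
\item[(i)] $1$;
\item[(ii)] $\varphi(t(\sigma,m))$, where $m\in\N$ and $|\sigma i|\le\alpha$ for all $i<m$;
\item[(iii)] $\varphi(t(\sigma,\infty))$, where $|\sigma i|<\alpha$ for all $i\in\N$.
\end{itemize}

These sets obey (R2)--(R5), by~\eqref{eq:norm} and the injectivity of $\varphi$ and $t$. For $\alpha=0$ there are no phases of type (iii), and all the listed elements are forced by (R2)--(R4).

Let $\alpha>0$, and assume the claim for all smaller ordinals. In $\bQ_\alpha$, the set $O$ is closed and $O^\#=\{\sigma:|\sigma|<\alpha\}$. For finite $m$, the phase $\varphi(t(\sigma,m))$ occurs in $L$ exactly when $|\sigma i|<\alpha$ for all $i<m$. So, for a given $\sigma$, infinitely many of these phases occur exactly when the condition in (iii) holds. By~\eqref{eq:phases}, taking the closure of $L$ adds precisely the missing phases of type (iii). Now (R5) and~\eqref{eq:norm} force the stated value of $O$, and (R4) and (R2) force the phases of type (ii). This proves the claim.

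\medskip
Part (a) follows from the claim, Corollary~\ref{cor:stages} and Theorem~\ref{thm:represent}(b).

For (b), suppose first that $S_\alpha$ is ortho-convex, where $\alpha>0$. Then all later stages equal $S_\alpha$. Its trace is $\cl\bQ_\alpha$, in which $O^\#=\{\sigma:|\sigma|<\alpha\}$. By (a), every $|\sigma|\ne\infty$ is less than $\alpha$, so $o(T)\le\alpha$. In particular, $S_1$ is not ortho-convex, and hence neither is $S_0$. Thus $\rank S\ge o(T)$.

Now let $\alpha=o(T)$. If $|\sigma i|<\alpha$ for all $i$, then $|\sigma|\ne\infty$, so $\beta=\max\{1,|\sigma|\}$ is less than $\alpha$. By~\eqref{eq:norm}, the phase $\varphi(t(\sigma,\infty))$ already occurs in $\bP_\beta$. Hence $\bQ_\alpha$ is a closed solution. By Theorem~\ref{thm:represent}(c) and Corollary~\ref{cor:stages}, $S_\alpha=H(\bQ_\alpha)$, which is ortho-convex.
\end{proof}

The next lemma gives the matching upper bound for rational arcs.

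\begin{lemma}\label{lem:upper}
If $S\subset\R^n$ is a rational polygonal arc, then $\rank S\le\CK$, and the set of rational points of $\overline h(S)$ is $\Pi^1_1$.
\end{lemma}

\begin{proof}
Enumerate the open rational boxes as $B_0,B_1,\dots$, and put $\code(K)=\{m:B_m\cap K\ne\emptyset\}$. The code preserves unions, is unchanged by closure, and determines a closed set. The set $\code(S)$ is computable.

Fix a closed rational cube $D\supset S$. A \emph{derivation of depth $k$} is a labelling of the full binary tree of depth $k$ by points of $D$, such that the two children of each inner node are aligned and the node lies on the segment between them. For $K\subset D$, the hull $h(K)$ is the set of roots of derivations whose leaves lie in $K$. For a closed rational box $B$, let $Z(k,B)\subset D^{2^k}$ be the set of leaf tuples of the derivations of depth $k$ with root in $B$. This set is compact, and it has a first-order definition over $\R$ that can be computed from $k$ and $B$.

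For $A\subset\N$, let $\Phi(A)$ consist of $\code(S)$ and all $m$ with the following property. There are $k$ and a closed rational box $B\subset B_m$ such that, for every integer $r\ge1$, the set $Z(k,B)$ meets some product of $2^k$ boxes that have indices in $A$ and diameters less than $1/r$. The map $\Phi$ is monotone, and it is arithmetical by (F6).

If $K$ is compact and $S\subset K\subset D$, then compactness gives $\Phi(\code(K))=\code(h(K))$. Also $\Phi(\emptyset)=\code(S)$. So the stages in (F1) satisfy $A_{1+\alpha}=\code(S_\alpha)$. By (F1), the set $S_{\CK}$ is ortho-convex and its code is $\Pi^1_1$. A rational point belongs to it exactly when every $B_m$ containing the point has its index in this code, which is again a $\Pi^1_1$ condition.
\end{proof}

\begin{theorem}[Rank theorem]\label{thm:main}
Let $n\ge4$.
\begin{itemize}
\item[(a)] There is a number $N$ such that every countable ordinal is the rank of a polygonal arc in $\R^n$ with at most $N$ edges. All countable ranks $\alpha\ge2$ occur in one family $(\gamma_\theta)_{1/2<\theta<1}$, in which two vertices depend affinely on $\theta$ and the others are fixed.
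\item[(b)] An ordinal $\alpha$ is the rank of a rational polygonal arc in $\R^n$ if and only if $\alpha\le\CK$.
\end{itemize}
\end{theorem}

\begin{proof}
The ranks $0$ and $1$ were obtained in Section~2. Let $\alpha\ge2$ be countable, and write $\alpha=1+\delta$. Take a linear order on $\N$ that is not a well-order and whose largest well-ordered initial segment has type $\delta$. For example, take $\delta$ followed by the negative integers. Let $T$ be the tree of its finite strictly decreasing sequences. If $\sigma\in T$ ends in the element in position $\xi<\delta$, then $|\sigma|=1+\xi$, by induction on $\xi$. All other members of $T$ lie on infinite branches. Hence $o(T)=\alpha$.

(a) Let $W$ be the set of triples
\[
\bigl(\sigma,\ i\,4^{-\sigma-2},\ (i+1)\,4^{-\sigma-2}\bigr),\qquad \sigma,i\in\N,\quad i\equiv2\pmod4,
\]
and put $\gamma_\theta=\gamma_{W,\theta}$. For an arbitrary tree $T$, define
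\begin{equation}\label{eq:theta}
\theta_T=\frac12+\sum_{\sigma\in\N}d_\sigma4^{-\sigma-2},\qquad
d_\sigma=\begin{cases}1&\text{if }\sigma\in T,\\2&\text{if }\sigma\notin T.\end{cases}
\end{equation}
Reading the digits of $\theta_T$ in base $4$ shows that $(W,\theta_T)$ presents $T$. For the tree above, Lemma~\ref{lem:tree}(b) gives $\rank\gamma_{\theta_T}=\alpha$.

(b) The condition is necessary by Lemma~\ref{lem:upper}. If $2\le\alpha\le\CK$, the linear order above can be chosen computable; for $\alpha=\CK$ this is (F2). Then $W=\{(\sigma,0,1):\sigma\notin T\}$ is computable, and $(W,\frac34)$ presents $T$. By Lemma~\ref{lem:tree}(b), the rational arc $\gamma_{W,3/4}$ has rank $\alpha$.
\end{proof}

\section{Non-Separation by Semialgebraic Ortho-Convex Sets}

For ordinary convexity, whether a point lies in the hull of a polygonal arc is a semialgebraic condition on the vertices. The next lemma shows how far closed ortho-convex hulls are from this.

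\begin{lemma}\label{lem:complex}
Let $n\ge4$.
\begin{itemize}
\item[(a)] There is a rational polygonal arc $\gamma\subset\R^n$ such that the set of rational points of $\overline h(\gamma)$ is $\Pi^1_1$-complete. The set $\overline h(\gamma)$ is path-connected.
\item[(b)] For the family of Theorem~\ref{thm:main}(a), there is a point $p$ such that $\{\theta:p\in\overline h(\gamma_\theta)\}$ is not a Borel set.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tree}(a), if $(W,\theta)$ presents $T$, then
\begin{equation}\label{eq:member}
j_O(3^{-\sigma})\in\overline h(\gamma_{W,\theta})\iff\text{no infinite branch of }T\text{ passes through }\sigma.
\end{equation}

(a) Take the trees $T_i$ of (F3). Let $T$ consist of the empty sequence and all sequences that begin with some $i$ and continue with a member of $T_i$. This tree is computable, so it gives a rational arc $\gamma$ as in the proof of Theorem~\ref{thm:main}(b). Applied to the one-term sequences $\sigma=(i)$, equivalence~\eqref{eq:member} reduces a $\Pi^1_1$-complete set to the set of rational points of $\overline h(\gamma)$. That set is $\Pi^1_1$ by Lemma~\ref{lem:upper}. By Corollary~\ref{cor:stages}, $\overline h(\gamma)=H(\bP_\alpha)$ for $\alpha=\rank\gamma$, so it is path-connected.

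(b) Let $p=j_O(3^{-\sigma})$, where $\sigma$ is the empty sequence. The map $T\mapsto\theta_T$ of~\eqref{eq:theta} is continuous. By~\eqref{eq:member}, the preimage of $\{\theta:p\in\overline h(\gamma_\theta)\}$ under this map is the set of well-founded trees. Now apply (F4).
\end{proof}

In the plane, a staircase-halfplane is a closed, semialgebraic, ortho-convex set. The following theorem therefore excludes every analogue in $\R^n$, $n\ge4$, of the representation theorem of~\cite{AnLe} whose halfspaces keep these three properties, whatever the number and the degrees of their faces.

\begin{theorem}[Non-separation theorem]\label{thm:nosep}
For $n\ge4$, there are a compact, path-connected, ortho-convex set $K\subset\R^n$ and a rational point $p\notin K$ such that every closed semialgebraic ortho-convex set containing $K$ also contains $p$. The set $K$ can be taken to be the closed hull of a rational polygonal arc.
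\end{theorem}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:complex}(a), and put $K=\overline h(\gamma)$. Call a rational point \emph{separated} if it lies outside some closed semialgebraic ortho-convex set containing $\gamma$. Such a set contains $K$, so all separated points lie outside $K$.

Fix a rational point $p$, a Boolean combination of polynomial inequalities, and a bound on their degrees. Consider the statement that, for some real coefficients, the resulting set is closed and ortho-convex, contains $\gamma$, and omits $p$. This is a first-order sentence over $\R$, so it is decidable by (F6). Running through all Boolean combinations and degree bounds, we see that the separated points form a c.e.\ set. By Lemma~\ref{lem:complex}(a), the rational points outside $K$ do not form a c.e.\ set. Hence one of them is not separated.
\end{proof}

\section{Concluding Remarks}

We have found all possible ranks of path-connected compact sets in $\R^n$ for $n\ge3$, and of polygonal arcs, with real or with rational vertices, for $n\ge4$. In the plane the only ranks of such sets are $0$ and $1$. The construction also says something about the hull without closure. If the complement of $T$ is c.e.\ but not computable, then Lemma~\ref{lem:tree}(a) with $\alpha=0$ gives a rational polygonal arc $\gamma\subset\R^4$ for which membership of rational points in $h(\gamma)$ is undecidable.

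Polygonal sets in $\R^3$ are not settled here. The proof of Theorem~\ref{thm:R3} gives polygonal trees of every finite rank. However, Lemma~\ref{lem:rails} needs a fourth coordinate: in $\R^3$, two skew rails contain aligned points whatever their parameters are. This leaves the question ``does every finite union of segments in $\R^3$ have finite rank?'' We also do not know whether infinite ranks occur for finite unions of full-dimensional polytopes.

\end{document}
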